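# Limits of Random Direction Choice in Descent Methods for Compositions of Max-Type Functions

Claude

*Autonomous unpublished manuscript*

## Preface

Kiwiel's method for minimizing smooth compositions of max-type functions draws one of $n_B$ direction finding subproblems at random. Only $\nu$ of these subproblems, given by the extreme points of a polytope, are needed, and they can be listed at polynomial cost each.

We study rules that draw a direction in polynomial time, knowing the whole directional derivative but keeping no record of earlier draws. Unless coNP has nondeterministic circuits of subexponential size, no such rule guarantees descent with probability inverse polynomial in $\nu$ and the input length. Random choice is then superpolynomially slower than enumeration. Under a hypothesis on circuit satisfiability, the exponent in Kiwiel's probability $1/n_B$ cannot be lowered either. Without any hypothesis, we give a rule whose loss against enumeration is at most quasi-polynomial.

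## 1. Introduction

Consider the minimization over $R^N$ of

$$f(x)=g\Big(x,\big(\max_{j\in J_i}h_{ji}(x)\big)_{i\in I}\Big), \tag{1.1}$$

where all index sets are finite and $g$ and $h_{ji}$ are of class $C^1$. A point $x$ is *inf-stationary* if $f'(x;d)\ge0$ for all $d$. The derivative $f'(x;\cdot)$ is a minimum of convex functions, one for each selection of active pieces in the maxima that enter with negative weight. The number $n_B$ of selections may be exponential.

The method of Demyanov et al. (1983) solves a subproblem for every selection. Kiwiel (1984) showed that one descent direction and one randomly drawn subproblem per iteration make all accumulation points inf-stationary with probability 1. His proof rests on the estimate that, near a nonstationary point, a useful subproblem is drawn with probability at least $1/n_B$. Related random choices appear in Pang et al. (2017), Feng and Yuan (2026), Greenstein and Hallak (2026) and Le Thi et al. (2026).

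We ask how far this probability can be raised. There seems to be much room. The selections define points of a Minkowski sum, and only its $\nu$ extreme points matter. For $M$ segments in the plane, for instance, $n_B=2^M$ while $\nu\le2M$. The extreme points can be listed at polynomial cost each (Fukuda (2004)), so a systematic search needs at most $\nu$ subproblems. One might expect a well designed draw to succeed with probability about $1/\nu$.

By a *rule* we mean any randomized polynomial-time algorithm that reads the rational data of $f'(x;\cdot)$, of bit length $L$, and returns a direction. We prove three statements about the probability of descent that a rule can guarantee at nonstationary points.

* No rule guarantees $(L\nu)^{-K}$ with a constant $K$, or even with $K=o(\log\log L)$, unless unsatisfiability has nondeterministic circuits of size $2^{O(n^a)}$ for every $a>0$. This is the main result (Theorem 3.4).
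* No rule guarantees $n_B^{-\gamma}$ with $\gamma<1$, unless satisfiability of polynomial-size circuits with $n$ inputs can be decided by circuits of size $2^{O(n^\mu)}$ for some $\mu<1$ (Theorem 3.6).
* Unconditionally, some rule guarantees $(L\nu)^{-O(\log L)}$ (Theorem 4.2).

Some hypothesis is unavoidable in the first two statements, because descent directions can be found in polynomial time if P = NP.

The closest lower bounds known to us concern running time. Testing inf-stationarity of piecewise affine functions is coNP-hard (Tian and So (2025)), and detecting nonstationarity is W[1]-hard in the dimension (Ye (2026)). No bound on running time can exceed $\nu L^{O(1)}$, the cost of enumeration, whereas our bound on the number of draws does. Random sampling of extreme points of Minkowski sums was considered by Charisopoulos and Maragos (2018), with guarantees that depend on the angles of the normal cones.

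Our arguments build on the study of exponentially small success probabilities by Paturi and Pudlák (2010), Drucker (2013) and Drucker et al. (2016). The last paper treats problems in which many instances can be joined while the parameter stays small. The obvious way of joining functions (1.1), by adding them in separate variables, multiplies the numbers $\nu$. Our new step is a construction that packs an unbounded number of uniquely solvable search problems on $k$ bits into one function with $\log\nu=O(k)$.

Section 2 derives the test problems, and Section 3 proves the lower bounds. A modified draw is described in Section 4, and Section 5 concludes.

We write $\log$ for the binary logarithm. Boolean circuits have AND and NOT gates, and their size includes the inputs. A nondeterministic circuit accepts if some setting of its auxiliary inputs gives the output 1.

## 2. Derivation of the test problems

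We first recall the subproblems of Kiwiel (1984). At any point, the directional derivative of (1.1) has the form

$$F(d)=\varphi(d)+\sum_{i=1}^M\min_{w\in W_i}\langle w,d\rangle, \tag{2.1}$$

where $\varphi$ is a finite sum of finite maxima of linear forms and the sets $W_i$ are finite. We call (2.1), with explicitly listed rational data of total length $L\ge2$, a *model*. Every model is itself of the form (1.1), with $F'(0;\cdot)=F$. It is *nonstationary* if it takes a negative value. Let

$$B=W_1+\dots+W_M,\qquad n_B=\prod_i|W_i|,$$

and let $\nu$ be the number of extreme points of $\operatorname{conv}B$. Then $\nu\le n_B\le2^L$.

For $w\in B$, the direction $d(w)$ minimizes

$$\varphi(d)+\langle w,d\rangle+\tfrac12|d|^2. \tag{2.2}$$

If $d(w)\ne0$, then $F(d(w))<0$. Conversely, if $F(d)<0$, then $\varphi(d)+\langle w,d\rangle<0$ for some extreme point $w$, and $d(w)\neq0$ by homogeneity.

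To see the role of the draw, apply Kiwiel's algorithm to $F(u)+y^2/4$ from $(u,y)=(0,1)$, with line search parameter at most $3/4$ and $F$ nonstationary. Its directions at $(0,y)$ are $(d(w),-y/2)$. While both vectors $w$ in use have $d(w)=0$, it merely halves $y$ and approaches the nonstationary origin.

A rule uses fair coins, runs in time polynomial in $L$, and *succeeds* if its output satisfies $F(d)<0$. Since (2.2) is solvable in polynomial time (Kozlov et al. (1980)), any polynomial-time draw of $w$ gives a rule. A rule may also try polynomially many directions, or points on arcs, and keep the best.

We now turn circuits into models. Evaluating a circuit by linear inequalities is an old device (Dobkin et al. (1979)). We need a version that also controls $\nu$.

Let $\Sigma_1,\dots,\Sigma_M$ be disjoint nonempty finite sets of *symbols*. A *partial word* is a set with at most one symbol from each $\Sigma_i$, and a *word* has exactly one from each. Let $\Psi$ be a monotone circuit with one input per symbol, binary AND and OR gates, and possibly the constant 0. A set of symbols is *admissible* if $\Psi$ outputs 0 on its indicator vector. Subsets of admissible sets are admissible.

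Introduce a real variable $u_z$ for every node $z$ of $\Psi$. Let $V(u)$ be the maximum of the following linear forms:

* $u_y+u_{y'}-u_z$ for each gate $z=y\wedge y'$;
* $2u_y-u_z$ and $2u_{y'}-u_z$ for each gate $z=y\vee y'$;
* $u_o$, where $o$ is the output node.

**Lemma 2.1.** (i) For every $u$, the set of symbols $a$ with $u_a>V(u)$ is admissible.

(ii) For every admissible set $\tau$ there is $u$ with $V(u)\le0$, $u_a=1$ for $a\in\tau$, and $u_a<0$ for all other symbols.

*Proof.* (i) Evaluate $\Psi$ on this set. By induction, each node with value 1 has $u_z>V(u)$. Indeed, $u_z\ge u_y+u_{y'}-V(u)$ at an AND gate, and $u_z\ge2u_y-V(u)$ for either input $y$ of an OR gate. Since $u_o\le V(u)$, the output is 0.

(ii) Let $D$ be the largest depth of a node. Assign 1 to the symbols in $\tau$, and $-2^D$ to the other symbols and to constants. Put $u_z=u_y+u_{y'}$ at AND gates and $u_z=2\max\{u_y,u_{y'}\}$ at OR gates. All gate forms are then nonpositive. By induction, a node of depth at most $j$ has $u_z\le2^j$, and $u_z\le2^j-2^D$ if its Boolean value is 0. Hence $u_o\le0$. ∎

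Put $m_i(u)=\max_{a\in\Sigma_i}u_a$ and $H=\max\{V,m_1,\dots,m_M\}$. Define two models with the convex part $\varphi=V+(M-1)H$:

$$F_0=\varphi-\sum_{i=1}^Mm_i,\qquad F_1=\varphi-\sum_{i=1}^M\max\{V,m_i\}. \tag{2.3}$$

**Lemma 2.2.** Let $F$ be either model in (2.3). If an admissible word exists, then $F$ is nonstationary. If $F(u)<0$, then any symbols attaining $m_1(u),\dots,m_M(u)$ form an admissible word. For $F_0$ we have $n_B=\prod_i|\Sigma_i|$. For $F_1$ we have $\nu\le2|\Psi|Q$, where $|\Psi|$ is the number of nodes and $Q$ is the number of admissible partial words.

*Proof.* For an admissible word, Lemma 2.1(ii) gives a point with $m_i=H=1$ and $V\le0$. There $F\le-1$.

If $m_i(u)\le V(u)$ for some $i$, then each sum in (2.3) is at most $V+(M-1)H$, so $F(u)\ge0$. Thus $F(u)<0$ forces $m_i(u)>V(u)$ for all $i$, and Lemma 2.1(i) applies. The formula for $n_B$ is immediate.

For $F_1$, each extreme point of $\operatorname{conv}B$ is the gradient of $-\sum_i\max\{V,m_i\}$ on a nonempty open set. Choose $u$ in this set at which distinct forms occurring in $H$ have distinct values. The gradient at $u$ is determined by the form attaining $V(u)$ and by the maximizing symbols for those $i$ with $m_i(u)>V(u)$. There are at most $2|\Psi|$ choices for the form. The symbols constitute an admissible partial word by Lemma 2.1(i). ∎

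We shall use the standard *two-rail version* of a Boolean circuit. Each node $z$ is replaced by two signals $z^0,z^1$, meaning "$z=0$" and "$z=1$". A NOT gate exchanges the signals. For $z=y\wedge y'$ we put $z^1=y^1\wedge y'^1$ and $z^0=y^0\vee y'^0$. The resulting circuit is monotone, and on the signals of an assignment it turns on exactly the correct output signal. Monotonicity gives two further properties.

(R1) If the input signals that are on include those of an assignment, then the output signal for its value is on.

(R2) If they are included in those of an assignment, then the opposite output signal is off.

The next lemma is the packing construction.

**Lemma 2.3.** There are absolute integer constants $b,C$ with the following property. Let $k\le s$ and $b2^{t+1}\le\log s$. From Boolean circuits $E_1,\dots,E_t$ with $k$ inputs and size at most $s$, and from tables depending only on $k$ and $t$, one can construct a model $F$ of length at most $s^C$ in time $s^{O(1)}$. If each $E_l$ has exactly one satisfying assignment $\xi_l$, then $F$ is nonstationary,

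$$\nu\le s^C2^{Ck}, \tag{2.4}$$

and all of $\xi_1,\dots,\xi_t$ can be computed in polynomial time from any $u$ with $F(u)<0$.

*Proof.* Put $M=2k$. We encode each $\xi_l$ by an erasure code and scatter its bits among the symbols, in the spirit of Alon et al. (1995). Any $M/2^l$ symbols will suffice to recover and verify $\xi_l$.

*The code.* For a small absolute constant $\eta>0$ there is a family of at most $k$ subsets of $\{1,\dots,M\}$, called *checks*, such that

$$\text{every } Z \text{ with } 1\le|Z|\le\eta M \text{ meets some check in exactly one position.} \tag{2.5}$$

This is the random construction of selective families (cf. Komlós and Greenberg (1985)). Let $r$ be a power of two with $2\le r\le2\eta M$, and let $r/2\le|Z|<r$. A set containing each position independently with probability $1/r$ meets $Z$ exactly once with probability

$$\frac{|Z|}r\Big(1-\frac1r\Big)^{|Z|-1}\ge\frac1{2e}>\frac16 .$$

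There are at most $(eM/r)^r$ such sets $Z$. Hence $\lceil7r\ln(eM/r)\rceil$ random sets serve all of them with positive probability. The sum of these numbers over $r$ is $O(M\eta\ln(1/\eta))$, which is at most $k$ for small $\eta$.

The strings in $\{0,1\}^M$ with even parity on every check form a linear space of dimension at least $k$. Fix an injective linear map $\xi\mapsto c(\xi)$ from $\{0,1\}^k$ into this space.

*The symbols.* Let $b=\lceil3/\eta\rceil$. For each $i\le M$ and each *level* $l\le t$, choose a list $\Lambda_{il}$ of $b2^l$ positions, with repetitions allowed, such that

$$|S|\ge M/2^l\ \Longrightarrow\ \text{the lists }\Lambda_{il},\ i\in S,\text{ miss at most }\eta M\text{ positions.} \tag{2.6}$$

At each level, independent uniform entries have this property with positive probability. Indeed, the lists of a given $S$ miss a given set of more than $\eta M$ positions with probability at most $(1-\eta)^{bM}\le e^{-3M}$, and there are at most $4^M$ pairs of sets. The checks, the map $c$ and the lists are our tables.

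A symbol of $\Sigma_i$ is an assignment of a bit to every entry of $\Lambda_{i1},\dots,\Lambda_{it}$. Thus $|\Sigma_i|\le2^{b2^{t+1}}\le s$.

*The monotone circuit.* Fix a level $l$. For each position $p$ and bit $\beta$ introduce a signal $(p,\beta)$. Initially it is the OR of all symbols that assign $\beta$ to an occurrence of $p$ at level $l$. Then perform $M$ rounds. After a round, $(p,\beta)$ is on if it was on before, or if for some check $R\ni p$ the two-rail parity circuit, applied to the signals of $R\setminus\{p\}$, has its output signal $\beta$ on.

Let $G_l$ be a Boolean circuit testing whether a string equals $c(\xi)$ for some $\xi$ satisfying $E_l$. Apply its two-rail version to the final signals. Level $l$ *rejects* if the output signal 0 is on and at least $M/2^l$ of the sets $\Sigma_i$ have a symbol present. The latter condition has a monotone circuit of polynomial size.

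Let $\Psi$ output 1 if some level rejects. It vanishes on the empty set, so any constants 1 can be eliminated. Take $F=F_1$. The construction has size and cost $s^{O(1)}$.

*The admissible partial words.* Suppose that each $E_l$ has the unique solution $\xi_l$, so that $G_l$ accepts only $c(\xi_l)$.

Consider the word that reports the bits of $c(\xi_l)$ at each level $l$. By (R2) and the parity equations, all signals turned on in all rounds agree with $c(\xi_l)$. By (R2) again, no level rejects. This word is therefore admissible.

Now let $\tau$ be an admissible partial word with $|\tau|\ge M/2^l$. By (2.6), at most $\eta M$ positions initially have no signal on at level $l$. As long as such positions remain, (2.5) and (R1) show that each round removes at least one. So finally every position has a signal on. If some signal that is on disagreed with $c(\xi_l)$, the final signals would include those of a string different from $c(\xi_l)$. Level $l$ would then reject by (R1). Consequently the final signals spell $c(\xi_l)$, and all bits of $\tau$ at level $l$ agree with $c(\xi_l)$.

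A full word meets the size condition at every level. Hence Lemma 2.2 gives the assertions on nonstationarity and on recovering the $\xi_l$.

To count admissible partial words, fix the set $S$ of indices $i$ that are represented. Bits are undetermined only at levels with $2^l|S|<M$, and their total number is at most

$$\sum_{l:\,2^l|S|<M}b2^l|S|\le2bM .$$

Therefore $Q\le2^M2^{2bM}$, and Lemma 2.2 yields (2.4). ∎

## 3. Lower bounds

We use the following hypotheses, one for each theorem.

**(H1)** For some $a>0$, the unsatisfiable Boolean formulas of length $n$ cannot be recognized by nondeterministic circuits of size $2^{O(n^a)}$.

**(H2)** There is no $\mu<1$ such that, for every fixed $r$, satisfiability of circuits with $n$ inputs and size $n^r$ can be decided by deterministic circuits of size $2^{O(n^\mu)}$.

Hypothesis (H1) is the subexponential form of coNP $\not\subseteq$ NP/poly, and its exponent $a$ may be arbitrarily small. We do not assume the exponential time hypothesis for 3-SAT, whose refutation is reported in Ye (2026).

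We begin with two known tools, and include proofs of the forms we need.

**Lemma 3.1.** Let $G\subseteq\{0,1\}^\rho$ have density $q$, and let $\Phi:\{0,1\}^r\to\{0,1\}^\rho$ be a uniformly random affine map over GF(2). The image of $\Phi$ meets $G$ with probability at most $2^rq$. If $q>0$, it misses $G$ with probability at most $1/(2^rq)$.

*Proof.* The values of $\Phi$ are uniform and pairwise independent. Apply the union bound and Chebyshev's inequality. ∎

The second tool is a form of the direct product theorem of Drucker (2013). Its proof uses his conditioning idea and the set size test of Goldwasser and Sipser (1986).

**Lemma 3.2.** Let $\chi:\{0,1\}^n\to\{0,1\}$, let $T$ be even, and put $\varepsilon_0=10^{-5}$. Suppose a probabilistic circuit of size $s$ maps every tuple $(x_1,\dots,x_T)$ to $(\chi(x_1),\dots,\chi(x_T))$ with probability at least $e^{-\varepsilon_0T}$. Then $\chi^{-1}(0)$ is recognized by a nondeterministic circuit of size $s^{O(1)}$.

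*Proof.* Fix a distribution $\pi$ on $\{0,1\}^n$, and draw $x_i^0,x_i^1$, $i\le T$, independently from it. Given these strings, choose uniform bits $\beta_i$ and run the circuit on $(x_i^{\beta_i})_{i\le T}$. The symbol $\Pr$ will refer to these bits and the circuit's coins. Let $A_S$ be the event that all outputs indexed by $S$ are correct. Then $\Pr(A_S)\ge e^{-\varepsilon_0T}$.

Independently, order $\{1,\dots,T\}$ at random. Let $i$ occupy a uniformly chosen place among the first $T/2$, and let $S$ be the set of its predecessors. Telescoping gives

$$\mathrm E\,\Pr(\text{output } i\text{ is wrong}\mid A_S)\le \mathrm E\ln\frac{\Pr(A_S)}{\Pr(A_{S\cup\{i\}})}\le2\varepsilon_0 .$$

The law of $\beta$ given $A_S$ has relative entropy at most $\varepsilon_0T$ with respect to the uniform law. This bounds the sum of the relative entropies of its coordinates. Given $S$, the index $i$ is uniform among more than $T/2$ indices. Pinsker's inequality therefore yields

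$$\mathrm E\,\big(\Pr(\beta_i=1\mid A_S)-\tfrac12\big)^2\le\varepsilon_0 .$$

By Markov's inequality, with probability at least $0.97$ we have both

$$\Pr(\text{output } i\text{ is wrong}\mid A_S)\le0.001,\qquad \big|\Pr(\beta_i=1\mid A_S)-\tfrac12\big|\le0.05. \tag{3.1}$$

Put $p=\Pr(A_S\mid\beta_i=0)\ge e^{-\varepsilon_0T}$. Let $q(x)$ be the probability that the outputs in $S$ are correct and output $i$ is 0, when input $i$ is replaced by $x$. Then

$$p=2\Pr(A_S)\Pr(\beta_i=0\mid A_S),\qquad q(x_i^1)=2\Pr(A_S)\Pr(\beta_i=1,\ \text{output } i\text{ is }0\mid A_S).$$

Under (3.1) it follows that $q(x_i^1)\ge p/2$ if $\chi(x_i^1)=0$, and $q(x_i^1)\le p/400$ otherwise.

The number $q(x)$ is the density of a set $G_x$ of settings of the bits and coins. Membership in $G_x$ is tested by a circuit of size $s^{O(1)}$, in which the strings with indices other than $i$ and their values of $\chi$ are constants. Choose $r$ with $20\le2^rp<40$, so that $r=O(T)$, and draw $\Phi$ as in Lemma 3.1. Consider the nondeterministic circuit that accepts $x$ if $\Phi(y)\in G_x$ for some $y$. Under (3.1), it errs on $x_i^1$ with probability at most $0.1$.

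This circuit is constructed without using $x_i^1$, which is independent of it and has law $\pi$. Hence, for every $\pi$, some nondeterministic circuit of size $s^{O(1)}$ is correct on a set of $\pi$-measure at least $0.8$. By the minimax theorem, some distribution on such circuits is correct with probability at least $0.8$ at every $x$. With positive probability, the majority of $O(n)$ independent samples is correct at all $x$. Majority is monotone, so the result is again a nondeterministic circuit. ∎

A *scoring circuit* with $k$ inputs is a circuit whose output is a binary integer in $[0,2^{\sqrt k}]$. Let $t(s)$ be the largest even integer $t$ with $b2^{t+1}\le\log s$. Thus $t(s)=\log\log s-O(1)$.

**Lemma 3.3.** Suppose a rule succeeds with probability at least $(L\nu)^{-K(L)}$ on every nonstationary model, where $0\le K(L)=o(\log\log L)$. Then there is an integer $c\ge1$ such that the following holds for every $\varepsilon>0$, all sufficiently large $s$, and all $k$ with $\log s\le k\le s$. Some probabilistic circuit of size at most $s^c$, given descriptions of $t=t(s)$ scoring circuits with $k$ inputs and size at most $s$, returns maximizers of all of them with probability at least $2^{-\varepsilon tk}$.

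*Proof.* Guess the $t$ maximal values. Each guess is right with probability at least $2^{-\sqrt k-1}$.

We use the isolation lemma of Valiant and Vazirani (1986): one can draw in polynomial time a system of $O(k)$ affine equations over GF(2) that has exactly one solution in any given nonempty subset of $\{0,1\}^k$ with probability at least $1/(8k)$. For each scoring circuit draw such a system independently. Form the Boolean circuit testing that the input attains the guessed value and satisfies the system. Its size is at most $s^3$.

Apply Lemma 2.3 with $s^3$ in place of $s$, run the rule, and decode its output. If all guesses and isolations succeed, the model is nonstationary and $L\nu\le s^{6C}2^{Ck}\le2^{7Ck}$. Put $\kappa=\max\{K(L):L\le s^{3C}\}$, so that $\kappa=o(t)$. The overall success probability is at least

$$\big(8k\,2^{\sqrt k+1}\big)^{-t}\,2^{-7C\kappa k}=2^{-o(tk)},$$

uniformly in $k\ge\log s$ as $s\to\infty$. The procedure takes time $s^{O(1)}$ and does not depend on $\varepsilon$. Wiring in the tables gives the required circuit. ∎

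The lemma saves an arbitrarily large factor over the $tk$ bits needed to guess all maximizers. To prove the main theorem we compound this saving along a tree. The device of treating a shortened random string as a new unknown comes from Paturi and Pudlák (2010).

**Theorem 3.4.** Assume (H1), and let $0\le K(L)=o(\log\log L)$. Then no rule succeeds with probability at least $(L\nu)^{-K(L)}$ on every nonstationary model.

*Proof.* Suppose such a rule exists, take $c$ from Lemma 3.3, and fix any $a\in(0,1]$. For all large $n$ we shall recognize the unsatisfiable formulas of length $n$ by nondeterministic circuits of size $2^{O(n^a)}$.

*Parameters.* A formula of length $n$ gives a scoring circuit with values 0 and 1, with $k_0=n$ inputs and size at most $s_0=n^{c_0}$, where $c_0$ is an absolute constant. Define $\varepsilon$ and $J$ by

$$3\varepsilon=(c+2)^{-4/a},\qquad J=\Big\lceil\frac{a\log n}{2\log(c+2)}\Big\rceil,$$

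and put

$$t_j=t(s_j),\qquad s_{j+1}=s_j^{\,c+2},\qquad k_{j+1}=\lceil2\varepsilon t_jk_j\rceil,\qquad T=t_0t_1\cdots t_{J-1}.$$

We have $n^{a/2}\le(c+2)^J\le(c+2)n^{a/2}$. Hence, for large $n$,

$$s_J\le2^{n^a},\qquad 1/\varepsilon\le t_j\le\log n,\qquad T\le2^{\sqrt n}. \tag{3.2}$$

Moreover $k_j\le k_{j+1}\le3\varepsilon t_jk_j$. It follows that $\log s_j\le n\le k_j\le s_j$ for all $j\le J$, and that

$$k_J\le(3\varepsilon)^JnT\le T/n. \tag{3.3}$$

Let $\mathcal A_j$ be the circuit of Lemma 3.3 for $s_j$ and $k_j$.

*Merging.* Let $E_1,\dots,E_{t_j}$ be scoring circuits with $k_j$ inputs and size at most $s_j$. Draw a random affine map $\Phi$ from $\{0,1\}^{k_{j+1}}$ to the coin strings of $\mathcal A_j$. Define

$$E(y)=\sum_lE_l(\xi_l(y)),$$

where $(\xi_l(y))_l$ is the output of $\mathcal A_j$ on $E_1,\dots,E_{t_j}$ with coins $\Phi(y)$. The circuit $E$ has $k_{j+1}$ inputs and size $O(t_js_j^{c+1})$, which is at most $s_{j+1}$ for large $n$.

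The coin strings that yield all maximizers have density at least $2^{-\varepsilon t_jk_j}$. By Lemma 3.1, the image of $\Phi$ misses them with probability at most $2^{-\varepsilon t_jk_j}\le2^{-n}$. Otherwise we call the merge *good*. After a good merge, $\max E=\sum_l\max E_l$, so every maximizer $y$ of $E$ yields maximizers $\xi_l(y)$ of all the $E_l$.

*The tree.* Given $T$ formulas of length $n$, merge their circuits in groups of $t_0$, merge the results in groups of $t_1$, and so on. After $J$ stages one circuit remains. All values are at most $T\le2^{\sqrt n}$, so all these circuits are scoring circuits. There are fewer than $T$ merges. By (3.2), all of them are good with probability at least $1/2$.

Choose the $k_J$ input bits of the last circuit uniformly, and pass them down the tree by the maps $\xi_l$. If all merges are good and the chosen input is a maximizer, we obtain maximizers at all leaves. Their values tell which formulas are satisfiable. By (3.3), this happens with probability at least

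$$2^{-1-k_J}\ge2^{-2T/n}\ge e^{-\varepsilon_0T}$$

for large $n$.

With the descriptions of the $\mathcal A_j$ wired in, the whole procedure is a probabilistic circuit of size $(Ts_J)^{O(1)}=2^{O(n^a)}$. Lemma 3.2, with $\chi$ the indicator of satisfiability, gives the announced nondeterministic circuits. Since $a$ was arbitrary, (H1) fails. ∎

In particular, under (H1) no polynomial-time sampler gives every extreme point of a Minkowski sum a probability inverse polynomial in $L\nu$. An iteration counter does not help either, so the bound also covers cyclic and quasi-random schedules whose terms are computable in polynomial time.

**Corollary 3.5.** Assume (H1), and let $K$ be as in Theorem 3.4. Suppose that, for each $k$, a direction $d^k$ is computed from the model, $k$ and fair coins in time polynomial in $L+\log k$. The coin strings for different $k$ may be dependent. Then there is a nonstationary model on which, with probability greater than $1/2$, no $d^k$ with $k\le(L\nu)^{K(L)}$ is a descent direction.

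*Proof.* Otherwise, on every nonstationary model the success probabilities of these $d^k$ sum to at least $1/2$. Let $j^*$ be the least integer with $2^{j^*}\ge(L\nu)^{K(L)}$. Since $j^*=O(L^2)$, it can be guessed with probability $\Omega(L^{-2})$. Draw $k$ uniformly from $\{1,\dots,2^j\}$, where $j$ is the guess, and return $d^k$. This rule succeeds with probability at least $(L\nu)^{-K(L)-O(1)}$, contrary to Theorem 3.4. ∎

We return to Kiwiel's parameter $n_B$. Paturi and Pudlák (2010) proved that (H2) fails if, for some $\gamma<1$, polynomial-size probabilistic circuits accept every satisfiable circuit with $n$ inputs with probability at least $2^{-\gamma n}$ and never accept an unsatisfiable one. Lemma 2.2 transfers this result without loss in the exponent.

**Theorem 3.6.** Assume (H2), and let $\gamma<1$ and $K\ge0$ be constants. Then no rule succeeds with probability at least $L^{-K}n_B^{-\gamma}$ on every nonstationary model with $|W_i|=2$ for all $i$.

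*Proof.* We may suppose $\gamma\ge1/2$. Given a Boolean circuit with $n$ inputs, let $\Sigma_i$ consist of the two signals of input $i$. Let $\Psi$ compute the output signal 0 of the two-rail version. The admissible words are exactly the satisfying assignments. The model $F_0$ has polynomial length, $|W_i|=2$ and $n_B=2^n$.

Run the supposed rule $\lceil2L^K\rceil$ times, and accept if some output has $F_0<0$. By Lemma 2.2, an unsatisfiable circuit is never accepted. A satisfiable one is accepted with probability at least $1-\exp(-2\cdot2^{-\gamma n})\ge2^{-\gamma n}$. This contradicts (H2). ∎

## 4. Modifications

We now show that a rule can exploit a small value of $\nu$ to a large extent. Sets $W_i$ with one element only translate $B$, so assume that $M\ge1$ and $|W_i|\ge2$ for all $i$. Then $\nu\ge2$. Put $P=\sum_i|W_i|\le L$ and $r=\lceil\log P\rceil$.

A partial selection $(w_i)_{i\in S}$, with $w_i\in W_i$, is *consistent* if some $d$ satisfies

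$$\langle w_i,d\rangle<\langle w,d\rangle\quad\text{for all } w\in W_i\setminus\{w_i\},\ i\in S.$$

This can be tested by linear programming. A small perturbation of $d$ extends any consistent partial selection to a consistent full one. The consistent full selections correspond bijectively, through their sums, to the extreme points of $\operatorname{conv}B$.

The following draw first makes some provisional choices. They serve only to restrict the choices at smaller indices, and are then overwritten.

**Algorithm 4.1.**

*Step 0 (Initialization).* Draw $\theta$ uniformly from $\{2^{-1},\dots,2^{-r}\}$.

*Step 1 (Provisional choices).* Mark each index $i$ independently with probability $\theta$. For each marked $i$, draw $v_i$ uniformly from $W_i$. Write $v_{>i}$ for the provisional choices at marked indices greater than $i$.

*Step 2 (Final choices).* For $i=1,\dots,M$, let $C_i$ be the set of $w\in W_i$ for which $(w_1,\dots,w_{i-1},w,v_{>i})$ is consistent. If $C_i$ is empty, return any element of $B$. Otherwise draw $w_i$ uniformly from $C_i$.

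*Step 3.* Return $w=w_1+\dots+w_M$.

The analysis is an encoding argument of the kind used by Paturi et al. (1997) for satisfiability.

**Theorem 4.2.** Algorithm 4.1 can be run in polynomial time with fair coins so that it returns each extreme point of $\operatorname{conv}B$ with probability at least

$$\frac1{2r}\max\Big\{\nu^{-3-2\log P},\ \exp\big(-7\sqrt{\ln\nu\,\ln n_B}\,\big)\Big\}. \tag{4.1}$$

Hence the rule that returns $d(w)$ succeeds with at least this probability on every nonstationary model.

*Proof.* Fix $\theta$ and a consistent full selection $(\sigma_1,\dots,\sigma_M)$. We construct a favourable outcome of Step 1, treating the indices in the order $i=M,\dots,1$. When $i$ is treated, $(\sigma_1,\dots,\sigma_i,v_{>i})$ will be consistent.

Let $C_i^*$ be the set of $w\in W_i$ for which $(\sigma_1,\dots,\sigma_{i-1},w,v_{>i})$ is consistent. It contains $\sigma_i$. If $|C_i^*|\le|W_i|^\theta$, leave $i$ unmarked. Otherwise mark $i$, and choose $v_i\in C_i^*$ so that $(v_i,v_{>i})$ has the fewest consistent full extensions. In both cases the required consistency holds for $i-1$.

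The number of consistent full extensions of the provisional choices starts at $\nu$ and ends at a positive value. At each marked index it falls by a factor of at least $|C_i^*|\ge2$. For the set $S$ of marked indices we obtain

$$\prod_{i\in S}|C_i^*|\le\nu,\qquad\prod_{i\in S}|W_i|\le\nu^{1/\theta},\qquad|S|\le\log\nu. \tag{4.2}$$

Given $\theta$, the probability that Step 1 produces this outcome and Step 2 then produces $\sigma$ is at least

$$\theta^{|S|}(1-\theta)^M\prod_{i\in S}|W_i|^{-1}\prod_{i=1}^M|C_i^*|^{-1}. \tag{4.3}$$

Since $\theta\le1/2$ and $2^M\le n_B$, we have $(1-\theta)^M\ge4^{-\theta M}\ge n_B^{-2\theta}$. The unmarked indices contribute at least $n_B^{-\theta}$ to the last product. By (4.2) and the inequality $1+\log(1/\theta)\le1/\theta$, the value of (4.3) is at least

$$\nu^{-2/\theta}\,n_B^{-3\theta}.$$

The number $\theta^*=\sqrt{\ln\nu/\ln n_B}$ lies in $[P^{-1/2},1]$. So one of the values in Step 0 lies in $[\theta^*/2,\theta^*]$, and it gives the second term in (4.1).

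For the first term take $\theta=2^{-r}$, which lies in $[1/(2P),1/P]$. Then $|W_i|^\theta<2$, so $|C_i^*|=1$ at unmarked indices. Also $(1-\theta)^M\ge1-M/P\ge1/2$. Thus (4.3) is at least

$$\tfrac12(2P^2)^{-\log\nu}\nu^{-1}\ge\nu^{-3-2\log P}.$$

Each value of $\theta$ has probability $1/r$. Finally, there are at most $2M+1$ uniform draws. Each can be simulated by $O(\log P)$ fair coins so that every outcome keeps at least a fraction $1-1/(4M+2)$ of its probability. This costs at most a factor 2 in total. ∎

The second term in (4.1) is $n_B^{-o(1)}$ whenever $\nu=n_B^{o(1)}$.

To use the new draw in Kiwiel's algorithm, apply it with probability $1/2$ to the weighted gradients of the nearly active pieces, and use the original draw otherwise. Every candidate keeps at least half of its original probability. His convergence proof needs only a positive lower bound on these probabilities, so it remains valid.

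## 5. Conclusions

Under (H2), the exponent of $n_B$ attained by Kiwiel's uniform draw is optimal among all polynomial-time rules. In terms of the number $\nu$ of extreme subproblems, a rule can guarantee descent with probability $(L\nu)^{-K}$ for some $K=O(\log L)$, but under (H1) not for $K=o(\log\log L)$. Enumeration needs at most $\nu$ subproblems. Under (H1), therefore, remembering earlier trials saves more than any polynomial factor in the worst case.

The lower bounds concern draws made from the data at a fixed point, without the results of earlier draws. They do not bound the running time of methods that accumulate information. They also concern exact descent, and the slopes of our test problems may be exponentially small. The sets $W_i$ used for Theorem 3.4 have polynomial cardinality, and the theorem makes no claim for bounded cardinality. The correct order of $K$ between $\log\log L$ and $\log L$ remains open.
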